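# Estimating Volatility beyond the Jacod–Reiss Rate for Jump Diffusions with a Discontinuous Diffusion Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small jumps can imitate Brownian motion. When their activity is only known to be at most $r$, even a constant volatility cannot be estimated from $n$ observations at mesh $\delta$ faster than $(\delta/\log n)^{1-r/2}$. We show that one discontinuity of the volatility function can break this bound.

Our model is a scalar diffusion on $[0,T]$ with drift $O(T^{-1/2})$ and additive, centred, square-integrable Lévy jumps of unknown law. The volatility function is bounded above and below, and is piecewise smooth with a discontinuity of non-vanishing size at an unknown level. The rates hold on the event that the local time at this level is of order $\sqrt T$.

For $T=1$ and $3/2<r<2$, we estimate the integrated volatility, and the volatility function at visited points, at the optimal rate $n^{-(2-r)/(5-2r)}$. With undersmoothing we obtain a stable central limit theorem. For a two-valued volatility function we find the exact minimax rate for every $r\in[0,2)$ and every mesh $\delta=n^{-\tau}$, $0\le\tau\le1$. At fixed mesh this rate is $n^{-(2-r)/(10-4r)}$ rather than logarithmic.

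## 1. Introduction

Pricing and risk management treat the diffusive part of a price movement differently from its jumps, so a basic statistical question is how accurately the two can be separated. For interest rates and asset prices a standard model is

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t+dJ_t, \tag{1.1}$$

where $W$ is a Brownian motion and $J$ is a pure jump process. We observe $X$ at the times $t_i=i\delta$, $0\le i\le n$, and wish to estimate $c=\sigma^2$.

Without jumps, kernel estimators of $c$ were studied by Florens-Zmirou [9] and Bandi and Phillips [3]. Bandi and Nguyen [2] allowed jumps of finite activity, and Mancini and Renò [19] removed jumps by discarding large increments. Song and Wang [22] treated the local linear version of that threshold estimator, with one-sided kernels and Lévy small jumps of finite variation. They considered both fixed and growing time spans.

All these estimators average a function of the increments, and they face a known obstruction. Suppose that the Lévy measure $\nu$ of $J$ is only known to satisfy a bound on $\int(|z|^r\wedge1)\nu(dz)$. For $\delta=1/n$ and $r>1$, Jacod and Reiss [13] proved that even a constant $c$ cannot be estimated faster than $(n\log n)^{-(2-r)/2}$. At a general mesh the corresponding rate is

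$$(\delta/\log n)^{(2-r)/2}; \tag{1.2}$$

see [20, Proposition 13] and Remark 3.3. At fixed $\delta$ it is logarithmic, even for compound Poisson jumps [4, 11]. Faster rates have been obtained by restricting the jumps, typically by requiring the small ones to be nearly stable [5, 15].

We keep $\nu$ nonparametric and use instead the dependence of $c$ on the state. In [22, Lemma 4.3], the kernel count of the observations near $x$ converges to $L(x)/c(x)$, where $L$ is the local time. There the count is only a normalization. Suppose, however, that $c$ jumps from $c_-$ to $c_+$ at a level $\theta$, as it does in threshold models. Since $L$ is continuous, the counts on the two sides of $\theta$ measure $c_+/c_-$, and they do so in windows much shorter than one increment. The increments measure $c_+-c_-$, because Lévy jumps bias both sides equally. Together the two measurements determine the jump bias, which can then be removed at every state.

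We prove that this procedure beats (1.2) whenever (1.2) is polynomially slower than $n^{-1/4}$, and that it is then rate optimal. This holds for piecewise Lipschitz $c$ on a fixed time span, and for two-valued $c$ at every mesh $n^{-\tau}$. Throughout, $J$ is a centred Lévy process with finite variance, the drift is $O(T^{-1/2})$, and the path must accumulate enough local time at $\theta$.

Section 2 collects the tools. Section 3 gives the estimators and the main results, and Section 4 contains the proofs.

## 2. Local time, stable convergence and their properties

In this section $X$ is a weak solution of (1.1) under the following condition.

**(S)** $\mu=0$, $c$ is Borel with $1/A\le c\le A$, and $J$ is a centred pure jump Lévy process, independent of $W$, with $\int z^2\nu(dz)\le A$.

We write $\|\cdot\|_p$ for Lebesgue norms on $\mathbb R$ and $\|\cdot\|_{L^k}$ for norms of random variables. Also $X_i=X_{t_i}$, $\Delta_iX=X_i-X_{i-1}$ and $E_{i-1}=E[\,\cdot\mid\mathcal F_{t_{i-1}}]$.

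**1) Local time.** Put $b(w)=2\int(z-w)^+\nu(dz)$ for $w>0$ and $b(w)=2\int(w-z)^+\nu(dz)$ for $w<0$. Then $b\ge0$, $b$ is monotone on each half-line, and $\|b\|_1=\int z^2\nu(dz)$. For a function or measure $g$, let $Bg(x)=\int b(y-x)g(dy)$. By Taylor's formula the generator of $X$ is

$$\mathcal Lf=\tfrac12(c+B)f''. \tag{2.1}$$

Let $L_t(y)$ be the semimartingale local time and $L=L_T$. The next lemma consists of the occupation formula and the Meyer–Itô formula [21, Section IV.7], with the jump sum compensated.

**Lemma 2.1.** *For Borel $f\ge0$,*

$$\int_0^Tf(X_s)\,ds=\int f(y)\frac{L(y)}{c(y)}\,dy. \tag{2.2}$$

*If $g$ is a finite signed measure with compact support and $F(x)=\int|x-y|\,g(dy)$, then*

$$\int L\,dg=F(X_T)-F(X_0)-M^F_T-\int_0^TBg(X_s)\,ds. \tag{2.3}$$

*Here $M^F$ is a martingale with jumps $F(X_s)-F(X_{s-})$ and bracket $\int_0^t\Gamma(X_s)ds$, where $\Gamma=cF'^2+\int(F(\cdot+z)-F)^2\nu(dz)$.*

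Taking for $g$ a unit mass gives $EL(y)\le E|X_T-X_0|\le\sqrt{2AT}$. The same bound holds conditionally from any starting time. Expanding the $k$th power as an iterated integral therefore gives

$$\Big\|\int_0^Tf(X_s)\,ds\Big\|_{L^k}\le C_k\sqrt T\,\|f\|_1. \tag{2.4}$$

The constant depends only on $k$ and $A$. Mollifying $\sigma$ and passing to the limit with (2.4), as in Krylov [17], shows that weak solutions exist from every starting point.

**2) Stable convergence.** Variables $Z_n$ converge stably to $Z$, defined on an extension of the space, if $E[Yf(Z_n)]\to E[Yf(Z)]$ for all bounded measurable $Y$ and bounded continuous $f$. Stable convergence holds jointly with any sequence that converges in probability, and it survives an equivalent change of measure. We use the following case of Jacod's theorem [14, Theorem IX.7.28].

**Lemma 2.2.** *Let $T=1$. Let $\xi_i$ be $\mathcal F_{t_i}$-measurable with $E_{i-1}\xi_i=0$, and suppose $\max_i|\xi_i|$ is bounded by constants tending to zero. Suppose that for each $t$, in probability,*

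$$\sum_{t_i\le t}E_{i-1}\xi_i^2\to V_t,\qquad \sum_{t_i\le t}E_{i-1}[\xi_i\Delta_iH]\to0,$$

*where $V$ is continuous and $H$ is $W$ or any bounded martingale orthogonal to $W$. Then $\sum_i\xi_i$ converges stably to $\sqrt{V_1}\,Z$, with $Z$ an independent standard normal variable.*

**3) Distance between Markov chains.** The lower bounds use the estimate of total variation by the Hellinger process [14, Section V.4].

**Lemma 2.3.** *Let $Q_0,Q_1$ be the laws of two Markov chains $(Y_0,\dots,Y_n)$ with the same starting point and transition densities $p_0,p_1$. Put $\mathsf h(x)=\int(\sqrt{p_0}-\sqrt{p_1})^2(x,y)\,dy$. Then, for a universal constant $C$,*

$$\|Q_0-Q_1\|_{TV}^2\le C\sum_{i<n}E_{Q_0}\mathsf h(Y_i).$$

**Remark 2.1.** Within one increment, many jumps much smaller than $\sqrt\delta$ act like additional Brownian variance. Formula (2.3) behaves differently. If $g$ has mass zero and is carried by an interval of length $h$, only jumps smaller than about $h$ act like Brownian variance. We shall see that $h$ can be taken far below $\sqrt\delta$.

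## 3. Setting and main results

Fix $A\ge2$, $r\in[0,2)$ and $\tau\in[0,1]$. The process (1.1) starts at an arbitrary deterministic point, and

$$\delta=n^{-\tau},\qquad T=n\delta,\qquad N=\sqrt T/\delta=n^{(1+\tau)/2}.$$

Thus $\tau=1$ is a fixed time span and $\tau=0$ is a fixed mesh. The number of observations per unit length of the state space is of order $N$.

**Assumption 1.** $J$ is a centred pure jump Lévy process, independent of $W$, with $\int(|z|^r+z^2)\nu(dz)\le A$. The drift is Borel and $|\mu|\le A/\sqrt T$.

**Remark 3.1.** No density, symmetry or stable-like behaviour of $\nu$ is required. The case $r=0$ is that of compound Poisson jumps. For $T=1$ any bounded drift is allowed. For $T\to\infty$ the assumption excludes a fixed mean-reverting drift.

**Assumption 2.** $\sigma>0$ and $1/A\le c\le A$. For some unknown $\theta\in[-A,A]$, the function $c$ is $A$-Lipschitz on each side of $\theta$, and so is $c'$ if $r<1$. The limits $c_\pm=c(\theta\pm)$ satisfy $|c_+-c_-|\ge1/A$.

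**Assumption 3.** The kernel $K$ is Lipschitz on $\mathbb R$ and vanishes outside $[0,1]$, with $\int K=1$ and $\int uK(u)du=0$. The bandwidth satisfies $h\to0$, $h\le\sqrt\delta$ and $Nh\to\infty$.

Let $\mathcal M$ be the class of models satisfying Assumptions 1 and 2. Let $\mathcal M_0$ be the subclass in which $c$ is constant on each side of $\theta$. For $\eta>0$ put

$$\Omega_\eta=\{L(\theta)\ge\eta\sqrt T\}.$$

We say that $Z_n=O_P(a_n)$ *on $\Omega_\eta$, uniformly over a class*, if

$$\lim_{m\to\infty}\limsup_n\ \sup P(|Z_n|>ma_n,\ \Omega_\eta)=0,$$

where the supremum runs over the class.

**Remark 3.2.** A restriction of this kind is usual in state-domain estimation [12], since the path may never reach $\theta$. For a fixed driftless model and $T\to\infty$ it costs nothing: Lemma 4.5 shows that $P(\Omega_\eta)$ is close to one for small $\eta$.

We build the estimators in three steps. An estimator is set to zero when its formula is undefined.

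*Locating the discontinuity.* Let

$$S(y,w)=\frac\delta w\sum_{i=1}^n\big(1_{(y+w,\,y+2w]}-1_{(y-2w,\,y-w]}\big)(X_i),\qquad w_j=2^{-j}N^{-1/4}.$$

Let $\theta_0$ maximize $|S(y,w_0)|$ over $y\in w_0\mathbb Z\cap[-A,A]$. For $j\ge1$, let $\theta_j$ maximize $|S(y,w_j)|$ over the points $y\in w_j\mathbb Z$ with $|y-\theta_{j-1}|\le4w_j$. Put $\hat\theta=\theta_j$ for the first $j$ with $w_j\le1/N$. The two one-sided counts are

$$\hat\ell_\pm=\frac\delta h\sum_{i=1}^nK\Big(\pm\frac{X_i-\hat\theta}h\Big).$$

*Biased estimators from the increments.* For $u\ge1$ and a set $\mathcal I$ of indices, we use the spectral estimator of [13, 15]:

$$\tilde c(\mathcal I)=\Phi_u\Big(\frac1{\#\mathcal I}\sum_{i\in\mathcal I}e^{\mathrm iu\Delta_iX/\sqrt\delta}\Big),\qquad \Phi_u(\zeta)=-\frac2{u^2}\log\big(|\zeta|\vee e^{-Au^2}\big).$$

Its jump bias does not depend on the state. It equals

$$\beta=\frac{2\delta}{u^2}\int\Big(1-\cos\frac{uz}{\sqrt\delta}\Big)\nu(dz)\le A\wedge4A\big(\sqrt\delta/u\big)^{2-r}. \tag{3.1}$$

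Given a window length $w$, define $\tilde c_\pm$ from the sets $\{i:0<\pm(X_{i-1}-\hat\theta)\le w\}$, and $\tilde c(x)$ from the set $\{i:0<X_{i-1}-x\le w\}$.

When $T=1$ we also estimate $IV=\int_0^1c(X_s)ds$. Split $\{1,\dots,n\}$ into consecutive blocks $\mathcal I_j$ of sizes between $\sqrt n/2$ and $2\sqrt n$, and put $\widetilde{IV}=\delta\sum_j\#\mathcal I_j\,\tilde c(\mathcal I_j)$.

*Removing the bias.* Continuity of $L$ suggests the equation $(\tilde c_+-\beta)\hat\ell_+=(\tilde c_--\beta)\hat\ell_-$. Solving it gives

$$\hat\beta=\frac{\tilde c_+\hat\ell_+-\tilde c_-\hat\ell_-}{\hat\ell_+-\hat\ell_-},\qquad \hat c_\pm=\tilde c_\pm-\hat\beta,\quad \hat c(x)=\tilde c(x)-\hat\beta,\quad \widehat{IV}=\widetilde{IV}-\hat\beta. \tag{3.2}$$

**Theorem 1.** *Under Assumptions 1–3, for each $\eta>0$, on $\Omega_\eta$ and uniformly over $\mathcal M$,*

$$\hat\theta-\theta=O_P(1/N),\qquad \frac{\hat\ell_-}{\hat\ell_+}-\frac{c_+}{c_-}=O_P\big(h^{2-r}+(Nh)^{-1/2}\big).$$

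**Fixed time span, nonparametric volatility function.**

**Theorem 2.** *Let Assumptions 1–3 hold with $\tau=1$ and $3/2<r<2$. Take $u=1$ and $w=n^{-1/4}$.*

*(i) Let $h=n^{-1/(5-2r)}$ and $\eta>0$. On $\Omega_\eta$ and uniformly over $\mathcal M$, the errors $\hat c_\pm-c_\pm$ and $\widehat{IV}-IV$ are*

$$O_P\big(n^{-(2-r)/(5-2r)}\big).$$

*The same holds for $\hat c(x)-c(x)$ on $\Omega_\eta\cap\{L(x)\ge\eta\}$, provided $|x-\theta|\ge\eta$.*

*(ii) Fix a model in $\mathcal M$ and let $nh^{5-2r}\to0$. On $\{L(\theta)>0\}$, the variables $\sqrt{nh}\,(\hat c_\pm-c_\pm)$ and $\sqrt{nh}\,(\widehat{IV}-IV)$ converge stably, with respect to the $\sigma$-field generated by $X$, to one and the same centred mixed normal variable. Its conditional variance is*

$$\frac{c_+^2c_-^2(c_++c_-)}{(c_+-c_-)^2}\,\frac{\int K^2}{L(\theta)}.$$

*For $x\ne\theta$, the same holds for $\sqrt{nh}\,(\hat c(x)-c(x))$ on $\{L(\theta)>0,\ L(x)>0\}$.*

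**Corollary 1.** *In Theorem 2(ii), divide any of the errors by $\hat s$, where*

$$\hat s^2=\frac{(\hat c_+^2\hat\ell_++\hat c_-^2\hat\ell_-)\int K^2}{nh\,(\hat\ell_+-\hat\ell_-)^2}.$$

*Conditionally on the stated event, assumed to have positive probability, the ratio converges in law to $\mathcal N(0,1)$.*

**All sampling frequencies, two-valued volatility function.** Define

$$v_n=\begin{cases}n^{-1/2},&\tau(2-r)\ge1,\\[2pt] (n^\tau\log n)^{-(2-r)/2},&1/2\le\tau(2-r)<1,\\[2pt] n^{-(1+\tau)(2-r)/(10-4r)},&\tau(2-r)<1/2.\end{cases}$$

**Theorem 3.** *For all $r\in[0,2)$ and $\tau\in[0,1]$, the minimax rate for $c_\pm$ over $\mathcal M_0$ is $v_n$, in the following sense.*

*(i) There are estimators of $c_\pm$, tuned using only $A$, $r$ and $\tau$, whose errors are $O_P(v_n)$ on each $\Omega_\eta$, uniformly over $\mathcal M_0$. In the third regime one can use (3.2) with $u=1$, $w=\infty$ and $h=N^{-1/(5-2r)}$.*

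*(ii) There are $\gamma_0,\eta>0$ such that*

$$\liminf_n\ \inf_{\check c}\ \sup_{\mathcal M_0}P\big(|\check c-c_+|\ge\gamma_0v_n,\ \Omega_\eta\big)\ge\tfrac13,$$

*where the infimum is over all estimators. The same holds for $c_-$. The bound persists when $\mu=0$ and $X_0=\theta=0$ are known and $(c_-,c_+)$ is confined to a neighbourhood of any admissible pair in $[1/A,A)^2$.*

**Corollary 2.** *The rate in Theorem 2(i) is optimal for $c_\pm$, for $IV$, and for $c(x)$ with $|x|\le A$. That is, the bound of Theorem 3(ii) holds for each of these targets, on the events of Theorem 2(i), with $1/4$ in place of $1/3$.*

**Remark 3.3.** For constant $c$, the lower bound (1.2) remains valid under Assumption 1 for every $\tau$; see Step 2 of Section 4.3. The gain is therefore due to the discontinuity and not to the moment condition. Some examples follow.

| Sampling | Jumps | Constant $c$: no faster than | Two-valued $c$: minimax rate |
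|---|---|---|---|
| $T=1$ | $r=7/4$ | $(n\log n)^{-1/8}$ | $n^{-1/6}$ |
| $\delta=1$ | $r=1$ | $(\log n)^{-1/2}$ | $n^{-1/6}$ |
| $\delta=1$ | $r=0$ | $(\log n)^{-1}$ | $n^{-1/5}$ |

For $T=1$, the ratio of the new exponent to that of [13] tends to two as $r\to2$. With $h$ slightly below $n^{-1/(5-2r)}$, Corollary 1 gives confidence intervals that are polynomially shorter than (1.2).

**Remark 3.4.** Without drift or jumps, $\mathcal M_0$ consists of the oscillating Brownian motions of Keilson and Wellner [16]. For that process, Lejay and Pigato [18] estimated $c_\pm$ at rate $n^{-1/2}$, and Brutsche and Rohde [6] showed that the maximum likelihood estimator of $\theta$ has rate $1/n$. For $T=1$, Theorem 1 retains the rate $1/n$ with unknown $c(\cdot)$ and $\nu$, for every $r<2$. This is also the classical rate for locating a jump of a density [7].

**Remark 3.5.** Gobet, Hoffmann and Reiss [10] used the invariant density, together with an eigenpair, to recover the volatility of a continuous diffusion. Semigroup bounds for Riemann sums like Lemma 4.2 were proved for stationary Markov processes by Altmeyer and Chorowski [1]. Our lower bound starts from the idea of [13], which is to match two characteristic exponents at low frequencies. The additional work is to measure the information left in a thin layer around $\theta$.

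## 4. The proof of main results

Constants $C$ may change from line to line, but do not depend on $n$ or on the model within the class.

By Girsanov's theorem, the law of $X$ on $[0,T]$ is equivalent to the driftless law, with a density whose second moment is at most $e^{A^3}$. Uniform $O_P$ bounds and stable convergence transfer from the driftless law. **We therefore assume $\mu=0$**, so that (S) holds, and let $X$ run for all times.

We begin with five lemmas.

**Lemma 4.1.** *Under (S), the law of $X$ is unique and Markov. Its semigroup satisfies, for all $t>0$ and $j=0,1,2$,*

$$\|\mathcal L^jP_tf\|_2\le Ct^{-j}\|f\|_2,\qquad \|P_tf\|_2\le Ct^{-1/4}\|f\|_1,\qquad \|P_tf\|_\infty\le Ct^{-1/2}\|f\|_1.$$

*Proof.* The Fourier multiplier of $B$ has real part $2u^{-2}\int(1-\cos uz)\nu(dz)\ge0$. Let $f\in H^2$, $\operatorname{Re}\lambda\ge0$ and $g=\lambda f-\mathcal Lf$. We use the classical device of testing against $f''$:

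$$\operatorname{Re}\langle g,-f''\rangle=\operatorname{Re}\lambda\,\|f'\|_2^2+\tfrac12\operatorname{Re}\langle(c+B)f'',f''\rangle\ge\frac{\|f''\|_2^2}{2A}.$$

Since $c+B$ has norm at most $2A$, it follows that

$$\|f''\|_2+|\lambda|\,\|f\|_2\le C\|\lambda f-\mathcal Lf\|_2. \tag{4.1}$$

The same estimate holds along the segment joining $\mathcal L$ to $\frac12\partial^2$. By the method of continuity, $\lambda-\mathcal L:H^2\to L^2$ is onto for $\lambda\neq0$. Hence $\mathcal L$ generates a bounded analytic semigroup $P_t$ on $L^2$ [8, Section II.4], which gives the first bound. Combining it with (4.1) at $\lambda=0$ and the inequality $\|f\|_\infty\le C\|f\|_2^{3/4}\|f''\|_2^{1/4}$ gives

$$\|P_tf\|_\infty\le Ct^{-1/4}\|f\|_2. \tag{4.2}$$

By (2.4), Dynkin's formula extends from $C_c^\infty$ to $H^2$. Apply it to $(\lambda-\mathcal L)^{-1}f$, with $\lambda>0$ and $f\in C_c^\infty$, and invert the Laplace transform. This yields $E[f(X_{s+t})\mid\mathcal F_s]=P_tf(X_s)$. So $P_t$ is the transition semigroup of every solution, and in particular it preserves positivity.

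Finally let $0\le f\in L^1\cap L^2$, and let $\varphi_s$ be the $\mathcal N(0,s)$ density. The function $F=-\frac12\int_0^tf*\varphi_s\,ds$ satisfies $F''=f-f*\varphi_t$ and $\|F\|_2\le Ct^{3/4}\|f\|_1$. Because $b\ge0$,

$$0\le f\le A(c+B)f=2A\,\mathcal LF+A(c+B)(f*\varphi_t).$$

Applying $P_t$ gives the second bound. The third follows from the second and (4.2). ∎

The third bound says that $X_t$ has a density bounded by $Ct^{-1/2}$. Hence

$$E\sum_{i=1}^n|f(X_i)|\le CN\|f\|_1. \tag{4.3}$$

The next lemma needs no smoothness of $f$. This is what permits bandwidths below $\sqrt\delta$.

**Lemma 4.2.** *Under (S), for every Borel $f\in L^2$,*

$$E\Big|\delta\sum_{i=1}^nf(X_i)-\int_0^Tf(X_s)\,ds\Big|^2\le C\,\frac TN\,\|f\|_2^2.$$

*Proof.* Let $\pi_i=\delta f(X_i)-\int_{t_{i-1}}^{t_i}f(X_s)ds$. The density bound gives $E\pi_i^2\le C\delta^2t_i^{-1/2}\|f\|_2^2$. Moreover $E_i\sum_{j>i}\pi_j=\Psi_{n-i}(X_i)$, where

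$$\Psi_m=\delta\sum_{j=1}^mP_{j\delta}f-\int_0^{m\delta}P_sf\,ds.$$

The error bound for the trapezoidal rule on $[\delta,m\delta]$ shows that

$$\|\Psi_m\|_2\le C\delta\|f\|_2+C\delta^2\int_\delta^\infty\|\mathcal L^2P_sf\|_2\,ds\le C\delta\|f\|_2.$$

So $E\Psi_{n-i}(X_i)^2$ obeys the same bound as $E\pi_i^2$. By the Cauchy–Schwarz inequality,

$$E\Big(\sum_i\pi_i\Big)^2\le C\delta^2\|f\|_2^2\sum_it_i^{-1/2}\le C\delta\sqrt T\,\|f\|_2^2.$$

It remains to note that $\delta\sqrt T=T/N$. ∎

From now on put $K_h^\pm(y)=h^{-1}K(\pm(y-\theta)/h)$ and $f_h=c_+K_h^+-c_-K_h^-$.

**Lemma 4.3.** *(a) Let $g$ have mass zero and total variation at most one, and be carried by an interval of length $w$. For $k\ge2$,*

$$\Big\|\int L\,dg+\int_0^TBg(X_s)ds\Big\|_{L^k}\le C_k\big(w+T^{1/4}w^{1/2}\big). \tag{4.4}$$

*If $w\le2$, then*

$$\Big\|\int L\,dg\Big\|_{L^k}\le C_k\big(\sqrt T\,w^{(2-r)\wedge1}+T^{1/4}w^{1/2}\big). \tag{4.5}$$

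*Consequently $L/\sqrt T$ has a continuous version. On any interval of fixed length its laws are tight in the uniform norm, uniformly over $n$ and $\mathcal M$.*

*(b) We have $E\big|\int_0^Tf_h(X_s)ds\big|\le C(\sqrt T\,h^{2-r}+T^{1/4}h^{1/2})$.*

*Proof.* (a) In Lemma 2.1 we have $|F|\le w$ and $|F'|\le1$, and $F'$ vanishes outside the interval. Thus $\|\Gamma\|_1\le2A\|F'\|_2^2\le2Aw$. Burkholder's inequality and (2.4) give (4.4).

Next, $Bg=\int(F(\cdot+z)-F-zF')\nu(dz)$ almost everywhere, so

$$\|Bg\|_1\le\int\min(z^2,2|z|w)\,\nu(dz)\le Cw^{(2-r)\wedge1}.$$

With (2.4) this proves (4.5). Now take for $g$ half the difference of two unit masses, and apply Kolmogorov's criterion with large $k$, recalling that $T\ge1$.

(b) Write $f_h/c=g+g_1$ with $g=K_h^+-K_h^-$. Then $\|g_1\|_1\le Ch$. For $r\ge1$, the claim follows from (2.2), (4.5) and $EL(y)\le C\sqrt T$.

Let $r<1$. The moment conditions on $K$ imply that the function $F$ attached to $g$ vanishes at $\theta$ and outside $(\theta-h,\theta+h)$. Hence

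$$\|F(\cdot+z)-F\|_1\le C\min(|z|h,h^2)\le C|z|^rh^{2-r}.$$

With $\bar z=\int z\,\nu(dz)$, which is bounded by $A$, we get $\|Bg+\bar zF'\|_1\le Ch^{2-r}$. By (4.4) and (2.4), it remains to bound $\int g_2L$, where $g_2=g_1+\bar zF'/c$.

We have $\|g_2\|_1\le Ch$. Also $|\int g_2|\le Ch^2$. For $g_1$ this follows from $\int uK(u)du=0$ and the Lipschitz continuity of $c'$. For $F'/c$ it holds because $F'$ integrates to zero on each side of $\theta$. Subtract from $g_2$ a point mass at $\theta$ of size $\int g_2$, and apply (4.5) to the difference. This gives $E|\int g_2L|\le C(\sqrt Th^2+T^{1/4}h^{3/2})$. ∎

**Lemma 4.4.** *Let $\chi_i=1$ if $X$ does not stay strictly on one side of $\theta$ during $[t_{i-1},t_i]$, and $\chi_i=0$ otherwise. Then $E\sum_i\chi_i\le C\sqrt n$.*

*Put $Z_i=e^{\mathrm iu\Delta_iX/\sqrt\delta}$ and $\phi(y)=e^{-u^2c(y)/2}Ee^{\mathrm iuJ_\delta/\sqrt\delta}$. If the model belongs to $\mathcal M_0$, or if $\tau=u=1$, then*

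$$\sum_iE\big|E_{i-1}Z_i-\phi(X_{i-1})\big|\le C\sqrt n. \tag{4.6}$$

*Proof.* Doob's inequality gives $E_{i-1}\chi_i\le1\wedge C\delta(X_{i-1}-\theta)^{-2}$. The first claim follows from (4.3), since $N\sqrt\delta=\sqrt n$.

Replacing $\Delta_iX$ by $\sigma(X_{i-1})\Delta_iW+\Delta_iJ$ turns $E_{i-1}Z_i$ into $\phi(X_{i-1})$. The two increments differ by $\int_{t_{i-1}}^{t_i}(\sigma(X_s)-\sigma(X_{i-1}))dW_s$. When stopped at the first crossing of $\theta$, this integral has $L^2$ norm at most $C\delta$, and it vanishes in $\mathcal M_0$. So the $i$th term of (4.6) is at most $2E\chi_i+Cu\sqrt\delta$, and the second summand is absent in $\mathcal M_0$. ∎

The variables $Z_i-E_{i-1}Z_i$ are bounded martingale differences. So in both cases of the lemma, for every deterministic interval $I$,

$$\sum_{i:\,X_{i-1}\in I}\big(Z_i-\phi(X_{i-1})\big)=O_P(\sqrt n). \tag{4.7}$$

We shall also use that $\Phi_u$ is $2e^{Au^2}$-Lipschitz and that $\Phi_u(\phi(y))=c(y)+\beta$.

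**Lemma 4.5.** *For a fixed driftless model, $\lim_{\eta\to0}\liminf_{T\to\infty}P(\Omega_\eta)=1$.*

*Proof.* Apply (2.3) at each time $t\le T$ to the unit mass at $\theta$, and call the martingale $M$. Then

$$\Lambda_T:=L(\theta)+\int_0^Tb(\theta-X_s)ds\ \ge\ \sup_{t\le T}(-M_t)-|X_0-\theta|. \tag{4.8}$$

The bracket of $M$ has derivative in $[1/A,2A]$, and $|\Delta M|\le|\Delta J|$. Since $\int z^2\nu(dz)<\infty$, the processes $M_{T\cdot}/\sqrt T$ are tight, and each limit is a continuous martingale with bracket at least $t/A$. Hence $\sqrt T/\Lambda_T$ is tight.

Split $b=b_1+b_2$, with $b_1$ bounded and compactly supported and $\|b_2\|_1$ as small as we wish. By (2.4), with probability close to one, either $L(\theta)$ or the time spent in a fixed compact set $\mathcal K$ exceeds a small multiple of $\sqrt T$. It therefore suffices to prove

$$\inf_{x\in\mathcal K}P_x\big(L_1(\theta)\ge1\big)>0. \tag{4.9}$$

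Indeed, successive visits to $\mathcal K$ at least one time unit apart then provide order $\sqrt T$ trials, each with conditional success probability bounded below.

To prove (4.9), let $Q$ be the law on $[0,1]$ with the added drift $-q\operatorname{sgn}(X-\theta)$. Tanaka's formula gives $E_Q\Lambda_1\ge q-C$, and $E_QL_1(y)\le2q+C$ for all $y$. Choose a new splitting with $A\|b_2\|_1\le1/4$. Then $E_QL_1(\theta)\ge q/2-C'\ge2$ for a large fixed $q$.

The second moments of $L_1(\theta)$ under $Q$, and of $dQ/dP_x$ under $P_x$, are bounded. Two applications of the Cauchy–Schwarz inequality give $2\le1+C''P_x(L_1(\theta)\ge1)^{1/4}$, which is (4.9). ∎

### 4.1. The proof of Theorem 1

Let $\bar S(y,w)$ be defined like $S(y,w)$, with the time integral in place of the Riemann sum. Put $\mathcal J=L(\theta)(1/c_+-1/c_-)$. On $\Omega_\eta$ we have $|\mathcal J|\ge\eta'\sqrt T$, where $\eta'=\eta/A^3$.

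By (2.2) and Lemma 4.3(a), uniformly in $w\le w_0$ and $|y|\le A+1$,

$$\bar S(y,w)=\begin{cases}\mathcal J+o_P(\sqrt T),&|y-\theta|\le w,\\ o_P(\sqrt T),&|y-\theta|\ge2w.\end{cases}$$

By Lemma 4.2, for each $(y,w)$,

$$P\big(|S-\bar S|>\eta'\sqrt T/4\big)\le\frac{C}{\eta^2Nw}.$$

Apply this bound to all grid points of stage $0$. Apply it also, for each $j\ge1$ with $w_j\ge m/N$, to the at most 17 points of $w_j\mathbb Z$ within $8w_j$ of $\theta$. The total exceptional probability is at most $C\eta^{-2}(N^{-1/2}+1/m)$.

Outside this event and one of probability $o(1)$, induction gives $|\theta_j-\theta|<2w_j$ at all these stages. Indeed, if this holds at stage $j-1$, then all candidates of stage $j$ lie within $8w_j$ of $\theta$. One of them lies within $w_j$, and it beats every candidate at distance $2w_j$ or more. The remaining stages move the estimator by at most $8m/N$. Hence $\hat\theta-\theta=O_P(1/N)$.

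Since $K$ is Lipschitz, (4.3) shows that replacing $\hat\theta$ by $\theta$ changes $\hat\ell_\pm$ by $O_P(\sqrt T/(Nh))$. Lemmas 4.2 and 4.3 now give

$$\hat\ell_\pm=L(\theta)/c_\pm+o_P(\sqrt T), \tag{4.10}$$

$$c_+\hat\ell_+-c_-\hat\ell_-=\delta\sum_if_h(X_i)+O_P\Big(\frac{\sqrt T}{Nh}\Big)=\sqrt T\,O_P\big(h^{2-r}+(Nh)^{-1/2}\big). \tag{4.11}$$

Here we used $T^{1/4}h^{1/2}\le\sqrt T(Nh)^{-1/2}$, which is equivalent to $h\le\sqrt\delta$. Dividing (4.11) by $c_-\hat\ell_+$ completes the proof. ∎

For later use, (3.2) and (4.10) imply that on $\Omega_\eta$

$$\hat\beta-\beta=\frac{c_+\hat\ell_+-c_-\hat\ell_-}{\hat\ell_+-\hat\ell_-}+O_P\Big(\max_\pm|\tilde c_\pm-c_\pm-\beta|\Big). \tag{4.12}$$

### 4.2. The proof of Theorem 2

Here $T=1$ and $N=n$.

**First step: the rate.** Consider one of the windows of length $w=n^{-1/4}$, with $\theta$ in place of $\hat\theta$. By Lemmas 4.2 and 4.3, on the stated events it contains order $nw$ observations. The function $c$ varies on it by $O(w)$. By Theorem 1 and (4.3), restoring $\hat\theta$ changes only $O_P(1)$ indices. So (4.7) gives

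$$\tilde c_\pm=c_\pm+\beta+O_P(n^{-1/4}),\qquad \tilde c(x)=c(x)+\beta+O_P(n^{-1/4}).$$

For the integrated volatility, let $s_j$ be the starting time of block $j$. Let $\varpi_j$ be the probability that $X$ touches or crosses $\theta$ during this block. As in Lemma 4.4, $\sum_j\varpi_j\le Cn^{1/4}$. For $s$ in the block,

$$E|c(X_s)-c(X_{s_j})|\le C(n^{-1/4}+\varpi_j).$$

The block average of $Z_i-E_{i-1}Z_i$ has $L^2$ norm $O(n^{-1/4})$. Sum over the blocks, whose weights are of order $n^{-1/2}$, and use (4.6). This gives $E|\widetilde{IV}-IV-\beta|\le Cn^{-1/4}$.

By (4.12), every error in the theorem therefore equals

$$-\frac{c_+\hat\ell_+-c_-\hat\ell_-}{\hat\ell_+-\hat\ell_-}+O_P(n^{-1/4}). \tag{4.13}$$

For $r>3/2$ we have $(2-r)/(5-2r)<1/4$, so (4.11) proves (i).

**Second step: the stable convergence.** Under the conditions of (ii), $h=o(\sqrt\delta)$, so $\sqrt{nh}\,n^{-1/4}\to0$. We first show that for bounded $g$ with $\|g\|_1\le C$,

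$$\delta\sum_iP_\delta g(X_{i-1})=\int_0^1g(X_s)\,ds+O_P(n^{-1/4}). \tag{4.14}$$

Lemma 4.1 gives $\|P_\delta g\|_2\le C\delta^{-1/4}$ and $\|P_\delta g\|_\infty\le C\delta^{-1/2}$. By Lemma 4.2 we may therefore replace the left side by $\int_0^1P_\delta g(X_s)ds$.

The variables $\int_{t_{i-1}}^{t_i}(P_\delta g(X_s)-g(X_{s+\delta}))ds$ are centred given $\mathcal F_{t_{i-1}}$ and are $\mathcal F_{t_{i+1}}$-measurable. By the density bound, their second moments are at most $C\delta^{3/2}t_i^{-1/2}$. Their sum is thus $O_P(\delta^{1/4})$. Shifting the time interval by $\delta$ costs $O_P(\sqrt\delta)$, and (4.14) follows.

Put $\xi_i=\sqrt{h\delta}\,(f_h(X_i)-P_\delta f_h(X_{i-1}))$. By (4.11), (4.14) and Lemma 4.3(b),

$$\sqrt{nh}\,(c_+\hat\ell_+-c_-\hat\ell_-)=\sum_i\xi_i+o_P(1).$$

We apply Lemma 2.2 in the filtration generated by $X$. First, $|\xi_i|\le C(nh)^{-1/2}\to0$.

Next, $h\delta\sum_i(P_\delta f_h(X_{i-1}))^2=O_P(h/\sqrt\delta)\to0$. Use (4.14) on $[0,t]$ with $g=hf_h^2$, and then (2.2) and the continuity of local time. We obtain

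$$\sum_{t_i\le t}E_{i-1}\xi_i^2\to(c_++c_-)L_t(\theta)\int K^2.$$

Finally let $H$ be $W$ or a bounded martingale. By the Cauchy–Schwarz inequality and (4.3),

$$\Big(E\sum_i\big|E_{i-1}[\xi_i\Delta_iH]\big|\Big)^2\le C\,E\sum_i(\Delta_iH)^21_{\{|X_i-\theta|\le h\}}.$$

Dominate the indicator by continuous functions. By the convergence and uniform integrability of realized quadratic variation, the upper limit of the right side is at most $C\,E\int_0^11_{\{X_s=\theta\}}d[H]_s$.

This expectation is zero. Uniqueness in law gives the martingale representation property [14, Theorem III.4.29]. So the continuous part of $[H]$ is absolutely continuous, and $H$ jumps only when $X$ does. Since $X_s$ has a density, $X$ spends no time at $\theta$, and the compensation formula shows that no jump lands there.

Lemma 2.2, (4.10) and (4.13) now prove (ii) on each $\Omega_\eta$, and we let $\eta\to0$. Corollary 1 follows because $nh\,\hat s^2$ converges in probability to the conditional variance. ∎

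### 4.3. The proof of Theorem 3

**The upper bound.** Let $T_+$ and $T_-$ be the times spent above and below $\theta$. We first show that $T/T_\pm=O_P(1)$ on $\Omega_\eta$.

Let $g$ be the unit mass at $\theta$ minus the uniform law on $[\theta,\theta+\kappa\sqrt T]$, where $\kappa\le1$. Since $b$ decreases on $(0,\infty)$, we have $-Bg\le A(\kappa\sqrt T)^{-1}1_{[\theta,\infty)}$. So (4.4) and (2.2) give

$$L(\theta)\le\frac{2A\,T_+}{\kappa\sqrt T}+\mathcal R,\qquad \|\mathcal R\|_{L^2}\le C\sqrt{\kappa T}.$$

Taking $\kappa$ small proves the claim for $T_+$, and $T_-$ is symmetric.

By Lemma 4.4 and Theorem 1, the numbers of observations on the two sides of $\hat\theta$ are $T_\pm/\delta+O_P(\sqrt n)$. With $w=\infty$, (4.7) therefore yields

$$\tilde c_\pm=c_\pm+\beta+O_P\big(e^{Au^2}n^{-1/2}\big).$$

In the first regime use $\tilde c_\pm$ with $u=1$. In the second use $\tilde c_\pm$ with $u^2=\kappa'\log n$, where $0<2A\kappa'<1-\tau(2-r)$. In both cases (3.1) gives the rate $v_n$. In the third regime $h=N^{-1/(5-2r)}$ satisfies Assumption 3, and (4.11) and (4.12) give the rate $h^{2-r}=v_n$ for $\hat c_\pm$. This proves (i).

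**The lower bound.** Take $X_0=\theta=0$, and fix an admissible two-valued $c$ with $c<A$. We describe models through $Y_t=X_{\delta t}/\sqrt\delta$, which is observed at integer times. Steps 1–4 treat the second and third regimes.

**Step 1: two models.** Put $\kappa_0=(2-r)/(10-4r)$ and $a=\kappa_0/(128A^2)$. Let $\psi$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. For a large constant $C_0$ and a small constant $\gamma\le1$, set

$$U=\max\big\{C_0\sqrt{\log n},\ \sqrt\delta\,N^{1/(5-2r)}\big\},\qquad \varepsilon=\gamma\big(\sqrt\delta/U\big)^{2-r},\qquad k(z)=U\psi(Uz)e^{-Az^2/a}.$$

Then $\varepsilon\asymp v_n$, $\varepsilon\le n^{-\kappa_0}$ and $\sqrt n\,\varepsilon^2/U\le\gamma^2$. For $j\le2$,

$$|k^{(j)}(z)|\le CU^{j+1}(1+U|z|)^{-6}e^{-Az^2/(2a)}. \tag{4.15}$$

In model 0, $Y$ has volatility function $c+\varepsilon$ and Lévy measure $\nu_0=\frac\varepsilon2(k'')^-dz$. In model 1, it has volatility function $c$ and Lévy measure $\nu_1=\frac\varepsilon2(k'')^+dz$. Both measures are finite and symmetric.

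In the original units, (4.15) gives

$$\int(|z|^r+z^2)\nu(dz)\le C\varepsilon\big(U/\sqrt\delta\big)^{2-r}+C\varepsilon\le C\gamma.$$

So both models lie in $\mathcal M_0$ for small $\gamma$ and large $n$.

Integration by parts gives $\int(f(\cdot+z)-f)\,d(\nu_1-\nu_0)=\frac\varepsilon2k*f''$. Hence, with $B_0$ the operator attached to $\nu_0$, the two generators are $\frac12(c+\mathsf E_j)\partial^2$, where

$$\mathsf E_0=B_0+\varepsilon,\qquad \mathsf E_1=\mathsf E_0-\varepsilon D,\qquad Df=f-k*f.$$

Let $p_j(x,y)$ be the transition density of model $j$ at time one.

**Step 2: far from the discontinuity.** The Fourier transform $\hat k$ is $\hat\psi(\cdot/U)$ convolved with the $\mathcal N(0,2A/a)$ law. So $0\le1-\hat k\le1$, and $1-\hat k(u)\le2e^{-aU^2/(16A)}$ for $|u|\le U/2$.

Suppose for a moment that $c$ is constant. By Fourier inversion, the densities of the two increments differ everywhere by at most

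$$C\int u^2\big(1-\hat k(u)\big)e^{-u^2/(2A)}du\le n^{-3},$$

if $C_0$ is large. Using Chebyshev's inequality outside $[-n,n]$, their total variation distance is $O(n^{-2})$. This argument also applies with $U=C_0\sqrt{\log n}$, and then proves the bound for constant $c$ stated in Remark 3.3.

Return to the two-valued $c$ and put $R=\sqrt{8A\log n}$. For $1\le\rho\le\sqrt AR+1$, let $\Theta=e^{a\rho^2}$. Then $\Theta\le Cn^{\kappa_0/8}$, so $\varepsilon\Theta\to0$ uniformly in $\rho$. From (4.15),

$$\int\big(|k(z)|+z^2|k''(z)|\big)(1+U|z|)^2e^{\sqrt A\rho|z|}\,dz\le C\Theta. \tag{4.16}$$

In particular $\int z^2e^{s|z|}\nu_j(dz)\le A$ for $s=R/(2A)$ and large $n$. The exponential martingale inequality gives, in either model,

$$P\Big(\sup_{t\le1}|Y_t-Y_0|\ge R\Big)\le2e^{-sR+As^2}=2n^{-2}. \tag{4.17}$$

If $|Y_0|>R$, then $Y$ coincides with a Lévy process until it has moved by $R$. In the notation of Lemma 2.3, it follows that $\mathsf h(x)\le Cn^{-2}$ for $|x|>R$.

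**Step 3: near the discontinuity.** Let $d=d(x,y)=|\int_x^yc^{-1/2}|$ and $\sigma_\pm=\sqrt{c_\pm}$. The jump-free process with volatility function $c$ has transition density [16]

$$p^*_t(x,y)=\frac1{\sigma(y)}\Big\{\varphi_t(d)+\frac{\sigma_--\sigma_+}{\sigma_-+\sigma_+}\operatorname{sgn}(y)\,\varphi_t\big(d(x,0)+d(0,y)\big)\Big\}. \tag{4.18}$$

In particular $p_1^*\ge C^{-1}e^{-d^2/2}$. Put $\omega(y)=U^{-1}+(1+U|y|)^{-2}$. We claim that for almost all $y$ with $|y-x|\le R$,

$$|p_j-p^*_1|\le C\varepsilon\,e^{-d^2/2+8ad^2},\qquad |p_1-p_0|\le C\varepsilon\,\omega(y)\,e^{-d^2/2+8ad^2}. \tag{4.19}$$

Fix $x$ and $\rho$, and define two weighted norms:

$$\|f\|_\rho=\operatorname*{ess\,sup}_y\,e^{\rho d(x,y)}|f(y)|,\qquad \|f\|_{\rho,\omega}=\|f/\omega\|_\rho.$$

We have $\omega(y+z)\le(1+U|z|)^2\omega(y)$. By (4.16), the operators $\mathsf E_j$ therefore have norm at most $C\varepsilon\Theta$ for both norms. The Neumann series defines $\mathsf M_j=(c+\mathsf E_j)^{-1}$, and $\mathsf M_j-c^{-1}$ also has norm at most $C\varepsilon\Theta$.

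Let $\lambda=\zeta^2/2$ with $\operatorname{Re}\zeta>0$, and let $G=(\lambda/c-\frac12\partial^2)^{-1}$. Its kernel is $c(y)$ times the Laplace transform of (4.18). It is symmetric and continuous, and

$$|\zeta|\,|G(x,y)|+|\partial_yG(x,y)|\le Ce^{-d(x,y)\operatorname{Re}\zeta}.$$

We work on the contour $\zeta=(1+a)\rho+a|t|+\mathrm it$, $t\in\mathbb R$. There $\operatorname{Re}\zeta-\rho\ge|\zeta|/C$. So for the norm $\|\cdot\|_\rho$, the operators $\lambda G$ and $\lambda\,\partial G$ are bounded by $C$ and $C|\zeta|$ respectively.

Put $g=G(x,\cdot)$. The equation

$$g_j=g-\lambda G(\mathsf M_j-c^{-1})g_j \tag{4.20}$$

is solved by iteration, and its solution satisfies

$$|\zeta|\,\|g_j\|_\rho+\|g_j'\|_\rho\le C,\qquad \|g_j-g\|_\rho\le C\varepsilon\Theta.$$

The resolvent of model $j$ is $(\lambda\mathsf M_j-\frac12\partial^2)^{-1}\mathsf M_j$, and both factors are symmetric. Its density from the point $x$ is therefore $q_j=\mathsf M_jg_j$, and

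$$\|q_j-g/c\|_\rho\le C\varepsilon\Theta. \tag{4.21}$$

To compare the two models, apply $D$ to the identity $(c+\mathsf E_0)q_0=g_0$. Convolutions commute, so

$$(c+\mathsf E_0)Dq_0(y)=Dg_0(y)+\int k(z)\big(c(y-z)-c(y)\big)q_0(y-z)\,dz.$$

The bound on $g_0'$, together with (4.16) and $|1-\int k|\le C/U$, gives $\|Dg_0\|_\rho\le C\Theta/U$. In the integral only $|z|\ge|y|$ contributes, so the integral is at most $C\Theta(1+U|y|)^{-2}e^{-\rho d}$. Hence $\|Dq_0\|_{\rho,\omega}\le C\Theta$. The function

$$v=(\mathsf M_1-\mathsf M_0)g_0=\varepsilon\,\mathsf M_1Dq_0$$

thus satisfies $\|v\|_{\rho,\omega}\le C\varepsilon\Theta$.

The second summand of $\omega$ has integral $2/U$, so $\|\lambda Gv\|_\rho\le C\varepsilon\Theta|\zeta|/U$. Subtracting the two equations (4.20) gives

$$g_1-g_0=-\lambda G(\mathsf M_1-c^{-1})(g_1-g_0)-\lambda Gv,$$

and therefore $\|g_1-g_0\|_\rho\le C\varepsilon\Theta|\zeta|/U$. Since $q_1-q_0=v+\mathsf M_1(g_1-g_0)$, we obtain

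$$\|q_1-q_0\|_{\rho,\omega}\le C\varepsilon\Theta|\zeta|. \tag{4.22}$$

The same Neumann series converge in $L^2$ throughout the sector $\operatorname{Re}\zeta\ge a|\operatorname{Im}\zeta|$, and bound the resolvent there by $C/|\lambda|$. We may thus invert along our contour:

$$p_j(x,\cdot)=\frac1{2\pi\mathrm i}\int e^{\zeta^2/2}\,q_j\,\zeta\,d\zeta.$$

On the contour, $\operatorname{Re}\zeta^2\le(1+4a)\rho^2-t^2/2$. So (4.22) gives

$$|p_1-p_0|\le C\varepsilon\,\omega(y)\,e^{4a\rho^2}e^{\rho^2/2-\rho d}.$$

In the same way, (4.21) gives this bound for $|p_j-p_1^*|$ without the factor $\omega$. The choice $\rho=\lfloor d\rfloor+1$ proves (4.19).

**Step 4: the distance between the experiments.** For $|y-x|\le R$ we have $\varepsilon e^{8ad^2}\le n^{-\kappa_0/2}$. So (4.19) gives $p_0\ge p_1^*/2$ there for large $n$. Using (4.17) for the other values of $y$, we get for all $x$

$$\mathsf h(x)\le Cn^{-2}+C\varepsilon^2\,1_{\{|x|\le R\}}\int\omega(y)^2e^{-d(x,y)^2/4}\,dy.$$

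The second term is at most $C\varepsilon^2/U$. Its integral in $x$ is at most $C\varepsilon^2(RU^{-2}+U^{-1})\le C\varepsilon^2/U$. By Lemma 4.1, $Y_i$ has a density bounded by $Ci^{-1/2}$. Hence

$$\sum_{i<n}E\,\mathsf h(Y_i)\le\frac Cn+\frac{C\sqrt n\,\varepsilon^2}U\le\frac Cn+C\gamma^2.$$

By Lemma 2.3, for small $\gamma$ and large $n$, the two laws of the observations are within total variation distance $0.1$.

**Step 5: conclusion.** In the first regime we use instead the jump-free models $c$ and $(1+\gamma n^{-1/2})c$. One is a linear time change of the other. By (4.18), $|\partial_tp^*_t|\le C(1+d^2)p^*_t$ for $1\le t\le2$. So $\mathsf h\le C\gamma^2/n$, and the total variation distance is again at most $0.1$.

In all regimes, the two values of $c_+$ differ by at least $2\gamma_0v_n$ for some $\gamma_0>0$, and so do the two values of $c_-$. Any estimator therefore has error at least $\gamma_0v_n$ with probability at least $0.45$ in one of the two models.

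In all these models $\|b\|_1=\int z^2\nu(dz)\to0$. So in (4.8), the integral and the jump part of $M$ are $o_P(\sqrt T)$. The continuous part of $M$ has bracket at least $T/A$. By the reflection principle, $P(\Omega_\eta)\ge0.9$ for small $\eta$ and large $n$. Since $0.45-0.1>1/3$, this proves (ii). ∎

**Proof of Corollary 2.** We use the two models of Step 1 with $\tau=1$. They share the value of $c_+-c_-$, and $IV=c_+-(c_+-c_-)T_-$. By Lemma 4.4, the observations determine $T_-$ up to $O_P(n^{-1/2})$. An estimator of $IV$ therefore yields an estimator of $c_+$ with the same error, up to $o_P(v_n)$.

For $c(x)$, translate both models so that $\theta\in[-A,A]$ lies at a small fixed distance from $x$. Then $c(x)$ is $c_+$ or $c_-$. By (4.5), $L(x)$ is close to $L(\theta)$ with high probability. Decreasing $\eta$ and $\gamma_0$ if necessary completes the proof. ∎
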